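# Spectral Estimates: From straight to reflected paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost when the spectral gap of a Markov chain in dimension $d$ is estimated by paths. The chains considered are two-block Gibbs samplers whose energy consists of a convex potential on each block and a convex quadratic coupling, definite in each block. Examples are the proximal sampler of any log-concave density and the Gaussian walk conditioned at each step to stay in a convex body.

For every step size, the path method in its dual (metric) form recovers the spectral gap up to a factor $C\log^3(2d)$ and the isoperimetric constant up to $C\log^{3/2}(2d)$. For the gap, a loss of order $\log d$ cannot be avoided in this class. For the Gaussian walk on a convex body the bounds are attained by deterministic paths with the path reconstruction property.

The main tool is a dimension-free entropy inequality for over-relaxation. It also shows that, under a logarithmic-Sobolev inequality with constant $\alpha$, an expected $O(\alpha^{-1/2})$ steps reduce relative entropy by a fixed factor.

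Key words: Canonical Paths; Spectral Gap; Over-relaxation; Log-Concave Measure; Log-Sobolev Constant

## 1 Introduction and Framework

Let $K$ be a Markov kernel on a Polish space $S$, reversible with respect to a probability measure $\pi$, and put $Q(dx,dy)=\pi(dx)K(x,dy)$. The spectral gap and the isoperimetric constant are

$$\lambda_1=\inf_f\frac{\frac12\int (f(x)-f(y))^2\,dQ}{\mathrm{Var}_\pi[f]},\qquad I_K=\inf_A\frac{Q(A\times A^c)}{\pi(A)\pi(A^c)}.$$

They satisfy Cheeger's inequality $\lambda_1\ge I_K^2/8$, see [LS 88].

Kienitz [Ki 00] and Yuen [Y 00] carried the path bounds of [DS 91] and [S 92] over to continuous spaces. An admissible path set $\Gamma$ assigns to almost every pair $(x,y)$ a self-avoiding path $\gamma_{xy}$ along edges of positive transition density. It has the *path reconstruction property* (p.r.p.) if an edge, its index and the length of the path determine $(x,y)$, and the laws of the edges are absolutely continuous.

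Given edge weights $\omega>0$, let $|\gamma|_\omega=\sum_{e\in\gamma}1/\omega(e)$. Let $\kappa^{\Gamma,\omega}$ be the least constant such that

$$\iint |\gamma_{xy}|_\omega\sum_{e\in\gamma_{xy}}\omega(e)\phi(e)\,d\pi(x)d\pi(y)\le\kappa^{\Gamma,\omega}\int\phi\,dQ\qquad\text{for all }\phi\ge0.$$

Define $B^\Gamma$ in the same way, with $|\gamma_{xy}|_\omega\,\omega(e)$ replaced by $1$. These are the constants (34) and (37) of [Ki 00].

Path bounds use only the triangle inequality, so they prove more than a scalar inequality. For $p=1,2$ let $\Pi_p$ be the least constant such that

$$\iint\varrho^p\,d\pi\,d\pi\le\Pi_p\int\varrho^p\,dQ$$

for every bounded measurable pseudometric $\varrho$ on $S$. Then

$$\frac1{\lambda_1}\le\Pi_2\le\kappa^{\Gamma,\omega},\qquad \frac1{I_K}\le\Pi_1\le B^\Gamma. \tag{1}$$

The constants $\Pi_p$ are the dual form of the path method, see Section 5.

On convex sets [Ki 00] uses straight lines with $N$ edges, which bring in a Jacobian $N^d$. The examples there show that the quality of the bound depends strongly on the paths. Our question is how good the best paths are in high dimension. We study it for the following class.

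**Definition 1.1** *Let $V_i:\mathbb R^{d_i}\to\mathbb R\cup\{+\infty\}$, $i=0,1$, be convex. Let $\epsilon>0$ and let $M:\mathbb R^{d_0}\to\mathbb R^{d_1}$ be linear with $\|M\|\le1$. Suppose that*

$$\mathbf P(dx,dy)\propto\exp\Big(-V_0(x)-V_1(y)-\frac{|x|^2+|y|^2-2\langle y,Mx\rangle}{2\epsilon^2}\Big)dx\,dy \tag{2}$$

*is a probability measure, with marginals $\pi_0,\pi_1$. Write $P_x$ for the law of $y$ given $x$ and $P^y$ for the law of $x$ given $y$. The log-concave Gibbs chain on $S=\mathbb R^{d_0}\sqcup\mathbb R^{d_1}$ moves from $x$ according to $P_x$ and from $y$ according to $P^y$. We put $\pi=\frac12(\pi_0+\pi_1)$ and $d=\max(d_0,d_1)$.*

Every convex quadratic coupling which is definite in each block takes the form in (2) after a linear change of variables in each block. Two cases with $M=I$ are of particular interest.

- $V_1=0$ gives the proximal sampler of the density $e^{-V_0}$, see [LST 21] and [CCSW 22].
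- If $V_0=V_1$ vanish on a convex body $D$ and are infinite outside, we may forget which copy of $\mathbb R^d$ we are in. This gives the *Gaussian walk on $D$*, with $K(x,dy)\propto1_D(y)e^{-|x-y|^2/2\epsilon^2}dy$ and $\pi=\pi_0=\pi_1$. Its operator is positive semidefinite, so forgetting the copy does not change $\lambda_1$.

Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.2** *Let $K$ be a log-concave Gibbs chain or the Gaussian walk on a convex body, with any step size $\epsilon$. Put $L=\log^{3/2}(2d)$.*

*(i) There is a random path $Z_0,\dots,Z_N$ with $\mathbb EN\le CL/\sqrt{\lambda_1}$ such that, given $N$, each edge (read from side $0$ to side $1$) has law $\mathbf P$. The law of $(Z_0,Z_N)$ is within total variation distance $1/10$ of $\pi_0\otimes\pi_0$.*

*(ii) $\Pi_2\le CL^2/\lambda_1$ and $\Pi_1\le CL/I_K$.*

*(iii) For the Gaussian walk on a convex body there are admissible path sets $\Gamma,\Gamma'$ with the p.r.p. and weights $\omega$ such that*

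$$\frac1{\lambda_1}\le\kappa^{\Gamma,\omega}\le\frac{C\log^3(2d)}{\lambda_1},\qquad \frac1{I_K}\le B^{\Gamma'}\le\frac{C\log^{3/2}(2d)}{I_K}.$$

No smoothness or roundness is assumed, and no acceptance condition. An unconditioned step may leave the body with probability exponentially close to $1$.

The chain itself needs about $1/\lambda_1$ steps to decorrelate, so the paths in (i) must keep their direction. We obtain them by over-relaxation: the next vertex is the reflection of the previous one in the transition law at the present vertex. In Section 2 we define a *round* of this dynamics with a parameter $\eta\in(0,1)$. It has $1+1/\eta$ edges on average. Relative entropy is denoted by $H(\cdot|\cdot)$.

**Theorem 1.3** *For a log-concave Gibbs chain suppose that, with some $0<\alpha\le1$,*

$$H(\nu|\pi_1)\le\frac{\epsilon^2}{2\alpha}\int\Big|\nabla\log\frac{d\nu}{d\pi_1}\Big|^2d\nu\qquad\text{for all }\nu. \tag{3}$$

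*Then one round with $\eta=\sqrt{\alpha/2}$ takes any law $\nu$ on $\mathbb R^{d_0}$ of finite relative entropy to a law $\nu'$ with*

$$H(\nu'|\pi_0)\le\tfrac{11}{12}H(\nu|\pi_0).$$

*Condition (3) holds whenever one ordinary step of the chain satisfies $H(\nu K|\pi_0)\le(1-\alpha)H(\nu|\pi_1)$ for all $\nu$ on $\mathbb R^{d_1}$.*

Thus over-relaxation replaces the entropy contraction rate of the chain by its square root.

Let us compare with earlier work. For a general chain on $n$ states the path method can lose $\log^2n$ for the gap [Ka 97] and $\log n$ for the isoperimetric constant [LR 99]. For a grid in $\mathbb R^d$ these guarantees are polynomial in $d$. In the continuum, the rotation argument of Maurey and Pisier [P 86] gives dimension-free paths for the Gaussian measure. Fu and Gao [FG 26] prove vector-valued inequalities on product spaces. Eldan and Lehec [EL 14] compare log-concave and Gaussian vectors for metrics given by a norm.

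Over-relaxation goes back to Adler [A 81]. It was analysed for Gaussian targets there and in [BF 90], and the reflection of quantiles appears in Neal [N 98]. The link between flows and lifted chains is due to Chen, Lovász and Pak [CLP 99]. For $L^2$ bounds on kinetic and persistent dynamics see [CLW 23], [EbL 26] and [FP 26]. The idea of testing a kinetic evolution against the displacement of a Brenier map is taken from Lu [Lu 26], who used it for the underdamped Langevin diffusion. Here the steps are large and the potentials may be singular, so there is no evolution equation to differentiate. Its place is taken by Fathi's symmetrized Talagrand inequality [F 18].

Three limitations should be noted. The optimal power of $\log d$ for $\Pi_2$ lies between $1$ and $3$ (Section 6.2), and we do not determine it. Steps which are uniform on a ball or a cube are not covered. Finally, the reflections are explicit when the conditional laws are products, but in general we count steps and make no claim about their computational cost.

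## 2 Reflected Paths

By scaling we assume $\epsilon=1$ in Sections 2–4. Then $P_x$ and $P^y$ are *strongly log-concave*: they have densities $e^{-U}$ with $U-|\cdot|^2/2$ convex. The measures $\mathbf P,\pi_0,\pi_1$ are log-concave.

Let $\gamma$ be the standard Gaussian measure and $W_2$ the quadratic Wasserstein distance. We use three known facts.

**(F1)** A strongly log-concave $\mu$ satisfies $\mathrm{Var}_\mu[f]\le\int|\nabla f|^2d\mu$ and
$$W_2^2(\nu,\mu)\le2H(\nu|\mu)\le\int|\nabla\log(d\nu/d\mu)|^2d\nu.$$
More generally, (3) implies $W_2^2(\nu,\pi_1)\le\frac2\alpha H(\nu|\pi_1)$. See [OV 00] and [BGL 14].

**(F2)** The Brenier map $\Psi$ from $\gamma$ to a strongly log-concave $\mu$ is $1$-Lipschitz ([C 00], [FGP 20]). It is invertible almost everywhere.

**(F3)** If $a$ is a centred probability measure and $b$ is arbitrary, then $W_2^2(a,b)\le2H(a|\gamma)+2H(b|\gamma)$ ([F 18]).

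For a strongly log-concave $\mu$ define its *reflection* by $r(z)=\Psi(-\Psi^{-1}(z))$. This is a $\mu$-preserving involution.

**Lemma 2.1** *Let $\mu$ be strongly log-concave, and let $a\ll\mu$ be invariant under its reflection. Then for every probability measure $b$,*

$$\tfrac12W_2^2(a,b)\le H(a|\mu)+H(b|\mu).$$

**Proof:** We may assume that both entropies are finite. Let $a',b'$ be the images of $a,b$ under $\Psi^{-1}$. Their entropies relative to $\gamma$ equal those of $a,b$ relative to $\mu$. The measure $a'$ is symmetric, hence centred. By (F2), $W_2(a,b)\le W_2(a',b')$. Now apply (F3). □

Let $r_x$ and $r^y$ be the reflections of $P_x$ and $P^y$. They can be chosen jointly measurable, by the stability of optimal maps ([V 09], Corollary 5.23). The maps

$$R_0(x,y)=(x,r_x(y)),\qquad R_1(x,y)=(r^y(x),y)$$

are involutions which preserve $\mathbf P$. A *reflected path* $x_0,y_0,x_1,y_1,\dots$ is defined by

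$$(x_{n+1},y_n)=R_1(x_n,y_n),\qquad (x_{n+1},y_{n+1})=R_0(x_{n+1},y_n).$$

**Example.** For $M=I$ and $V_0=V_1=0$ we have $r_x(y)=2x-y$, and reflected paths are the straight lines of [Ki 00]. In general the potentials bend them. One edge and its index still determine the path. Moreover, the passage from one edge to the next preserves $\mathbf P$, so no Jacobian appears.

**Definition 2.2** *Let $0<\eta<1$ and $q=(1-\eta)/(1+\eta)$. A round with parameter $\eta$, started at $x_0$, is the following random path.*

*1. Draw $y_0$ from $P_{x_0}$ and, independently, $\tau$ with $\mathbb P(\tau=n)=(1-q)q^n$, $n\ge0$.*

*2. Follow the reflected path $x_0,y_0,\dots,x_\tau,y_\tau$.*

*3. Add a last vertex. It is $x_\tau$ with probability $\frac1{2(1+q)}$, it is $x_{\tau+1}$ with probability $\frac q{2(1+q)}$, and it is a fresh sample from $P^{y_\tau}$ with probability $\frac12$.*

A round has $2\tau+2$ edges, and $\mathbb E[2\tau+2]=1+1/\eta$. If $x_0\sim\pi_0$, then given $\tau$ every edge has law $\mathbf P$.

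## 3 Entropy Inequalities

Both main theorems rest on the following estimate.

**Proposition 3.1** *Start a round with parameter $\eta$ from a law $\nu$ with $H(\nu|\pi_0)<\infty$. Let $\nu_1$ be the law of $y_\tau$ and $\nu'$ the law of the last vertex. Then*

$$H(\nu'|\pi_0)\le\frac56H(\nu|\pi_0)+\frac{\eta^2}{12}W_2^2(\nu_1,\pi_1). \tag{4}$$

**Proof:** First assume that $d\nu/d\pi_0$ is bounded. Then the law of each edge has a bounded density with respect to $\mathbf P$, and hence finite moments. Put $H_*=H(\nu|\pi_0)$.

*Step 1: two invariant laws.* Let $\mathbf S$ be the law of $(x_0,y_0)$, let $\mathbf I$ be the law of $(x_\tau,y_\tau)$, and let $\mathbf O=R_1\mathbf I$ be the law of $(x_{\tau+1},y_\tau)$. Since $\tau$ is geometric, $\mathbf I=(1-q)\mathbf S+qR_0\mathbf O$. Define

$$\mathbf A=\frac{\mathbf I+q\mathbf O}{1+q}=\frac{(1-q)\mathbf S+q(\mathbf O+R_0\mathbf O)}{1+q},\qquad \mathbf B=\frac{\mathbf I+\mathbf O}2.$$

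As $R_0\mathbf S=\mathbf S$, the law $\mathbf A$ is invariant under $R_0$. The law $\mathbf B$ is invariant under $R_1$. Moreover,

$$\mathbf A-\mathbf B=\tfrac\eta2(\mathbf I-\mathbf O). \tag{5}$$

All four laws $\mathbf I,\mathbf O,\mathbf A,\mathbf B$ have second marginal $\nu_1$. Each has entropy at most $H_*$ relative to $\mathbf P$, because entropy is convex and is preserved by $R_0$ and $R_1$.

Let $\nu_0$ be the first marginal of $\mathbf A$, and put $H_i=H(\nu_i|\pi_i)\le H_*$. Denoting conditional laws as for $\mathbf P$, set

$$k_A=\int H(\mathbf A_x|P_x)\,d\nu_0,\qquad k_B=\int H(\mathbf B^y|P^y)\,d\nu_1,\qquad k_I=\int H(\mathbf I^y|P^y)\,d\nu_1.$$

The chain rule gives

$$k_A\le H_*-H_0,\qquad k_B,\,k_I\le H_*-H_1. \tag{6}$$

Let $\Phi$ be the Brenier map from $\nu_1$ to $\pi_1$, and put $\Delta(y)=y-\Phi(y)$. Then $w^2:=\int|\Delta|^2d\nu_1=W_2^2(\nu_1,\pi_1)$. Finally let

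$$\Lambda(y)=\log\int e^{\langle y,Mx\rangle-V_0(x)-|x|^2/2}dx,\qquad b=\int(\Lambda\circ\Phi-\Lambda)\,d\nu_1.$$

By (F1) we have $0\le\nabla^2\Lambda\le\|M\|^2 I$, so $\Lambda$ grows at most quadratically.

*Step 2: invariance under $R_0$.* The density $g$ of $\mathbf P$ with respect to $\pi_0\otimes\pi_1$ satisfies

$$\log g(x,y)=\langle y,Mx\rangle-\Lambda(y)-\tilde\Lambda(x),$$

where $\tilde\Lambda$ also grows at most quadratically. Hence a law $\mathbf L$ with finite second moments, marginals $\mathbf L_0,\mathbf L_1$ and mutual information $\mathcal I(\mathbf L)$ satisfies

$$H(\mathbf L|\mathbf P)=\mathcal I(\mathbf L)+H(\mathbf L_0|\pi_0)+H(\mathbf L_1|\pi_1)-\int\log g\,d\mathbf L. \tag{7}$$

Let $\mathbf A^*$ be the image of $\mathbf A$ under $(x,y)\mapsto(x,\Phi(y))$. Its marginals are $\nu_0$ and $\pi_1$. It has the same mutual information as $\mathbf A$, since $\Phi$ is almost everywhere injective. Put $k^*=\int H(\mathbf A^*_x|P_x)\,d\nu_0$. Applying (7) to both laws and subtracting gives

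$$k^*-k_A=-H_1+\int\langle\Delta(y),Mx\rangle\,d\mathbf A+b.$$

The map $\Phi$ is the gradient of a convex function, so it is also the optimal map from $\mathbf A_x$ to $\mathbf A^*_x$. The law $\mathbf A_x$ is invariant under $r_x$. Integrating Lemma 2.1 over $x$ therefore gives $\frac12w^2\le k_A+k^*$. Consequently

$$H_1\le2k_A-\tfrac12w^2+\int\langle\Delta(y),Mx\rangle\,d\mathbf A+b. \tag{8}$$

*Step 3: invariance under $R_1$.* Fix $y$ and write $\Delta=\Delta(y)$. Let $m$ and $m^*$ be the means of $\mathbf B^y$ and $P^{\Phi(y)}$. A direct computation gives

$$H(P^{\Phi(y)}|P^y)=-\langle\Delta,Mm^*\rangle-\Lambda(\Phi(y))+\Lambda(y).$$

Since $\|M\|\le1$, we also have

$$\tfrac12W_2^2(\mathbf B^y,P^{\Phi(y)})\ge\tfrac12|m-m^*|^2\ge\langle\Delta,M(m-m^*)\rangle-\tfrac12|\Delta|^2.$$

The law $\mathbf B^y$ is invariant under $r^y$, so Lemma 2.1 applies with $\mu=P^y$. The terms containing $m^*$ cancel, and integration over $y$ yields

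$$b\le k_B+\tfrac12w^2-\int\langle\Delta(y),Mx\rangle\,d\mathbf B. \tag{9}$$

*Step 4: conclusion.* Combining (8), (9) and (5), we find

$$H_1\le2k_A+k_B+\frac\eta2\int\langle\Delta(y),Mx\rangle\,d(\mathbf I-\mathbf O).$$

The laws $\mathbf I^y$ and $\mathbf O^y$ have the same entropy relative to $P^y$. By (F1) their means differ by at most $2\sqrt{2H(\mathbf I^y|P^y)}$. So the last term is at most $\eta w\sqrt{2k_I}\le k_I+\frac12\eta^2w^2$. With (6) we obtain

$$2H_0+3H_1\le4H_*+\tfrac12\eta^2w^2.$$

Adding $H_0\le H_*$ gives $3(H_0+H_1)\le5H_*+\frac12\eta^2w^2$. By Definition 2.2, $\nu'=\frac12\nu_0+\frac12\nu_1K$. Hence $H(\nu'|\pi_0)\le\frac12(H_0+H_1)$, and (4) follows.

For general $\nu$ we may assume $W_2(\nu_1,\pi_1)<\infty$. Truncate $d\nu/d\pi_0$ at height $j$, normalize, and let $j\to\infty$. Before normalization the corresponding laws of $y_\tau$ increase to $\nu_1$, so the normalized laws converge to it in $W_2$. The initial entropies converge to $H(\nu|\pi_0)$, and the left side of (4) is lower semicontinuous. □

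**Proof of Theorem 1.3:** By (F1), $W_2^2(\nu_1,\pi_1)\le\frac2\alpha H(\nu_1|\pi_1)\le\frac2\alpha H(\nu|\pi_0)$. Insert this into (4) with $\eta^2=\alpha/2$.

For the last assertion let $\nu=f\pi_1$ and let $\mathbf L=f(y)\mathbf P$. The density of $\mathbf L_x$ with respect to $P_x$ is proportional to $f$. The chain rule and (F1) give

$$\alpha H(\nu|\pi_1)\le H(\nu|\pi_1)-H(\nu K|\pi_0)=\int H(\mathbf L_x|P_x)\,d(\nu K)\le\tfrac12\int|\nabla\log f|^2d\nu,$$

which is (3). □

**Remark 3.2** One ordinary step from a point already has finite entropy. By (F1), $H(P_x|P_{x'})\le\frac12|x-x'|^2$, and so by convexity

$$H(P_x|\pi_1)\le\tfrac12\int|x-x'|^2d\pi_0(x'). \tag{10}$$

Thus Theorem 1.3 needs no warm start.

## 4 Poincaré and Isoperimetric Inequalities

For Theorem 1.2 only the spectral gap is available. We write $C_P(\mu)$ for the least constant in $\mathrm{Var}_\mu[f]\le C_P\int|\nabla f|^2d\mu$. The first lemma is of a known type, compare [CCSW 22].

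**Lemma 4.1** *For $i=0,1$ we have $\max(1,C_P(\pi_i))\le1/\lambda_1\le2(1+C_P(\pi_i))$.*

**Proof:** The two sides play symmetric roles, so it suffices to treat one value of $i$ in each inequality. Let $(X,Y)\sim\mathbf P$. Then $\lambda_1=1-s$, where $s$ is the norm of $f\mapsto\mathbb E[f(Y)|X]$ on centred functions. In particular $\lambda_1\le1$.

Take the test function which equals $f$ on side $1$ and $\int f\,dP_x$ on side $0$. Together with (F1) it gives

$$\lambda_1\mathrm{Var}_{\pi_1}[f]\le\mathbb E\,\mathrm{Var}[f(Y)|X]\le\int|\nabla f|^2d\pi_1.$$

Conversely, $\nabla_x\int f\,dP_x=M^T\mathrm{Cov}_{P_x}(y,f)$ has squared norm at most $\mathrm{Var}_{P_x}[f]$. Hence $s^2\le C_P(\pi_0)(1-s^2)$. It remains to use $1-s\ge\frac12(1-s^2)$. □

A spectral gap does not imply a quadratic transport inequality. It does imply one on average, for families of laws whose mixture is the stationary law.

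**Lemma 4.2** *Let $\mu$ be a log-concave density in dimension at most $d$ with $C_P(\mu)\le T$. Let $(Z,Y)$ be a random pair with $Y\sim\mu$. Let $\nu_Z$ be the conditional law of $Y$, and put $\mathcal I=\mathbb EH(\nu_Z|\mu)$. Then*

$$\mathbb EW_2^2(\nu_Z,\mu)\le\min\{2dT,\ 40\,T\log(2d)(\mathcal I+1)\}.$$

**Proof:** The first bound comes from the independent coupling.

For the second let $\gamma_T=N(0,TI)$ and $p=\mu*\gamma_T=e^{-V}$. Then $C_P(p)\le2T$. The matrix $G=\nabla^2V$ satisfies $0\le G\le I/T$. The higher derivatives of $V$ are bounded, being multiples of cumulants of uniformly log-concave measures. The Cramér–Rao inequality gives $\int G\,dp\ge\mathrm{Cov}(p)^{-1}\ge I/(2T)$.

Let $v$ be a vector field with $p$-mean $\bar v$. Then

$$|\bar v|^2\le2T\int\langle G\bar v,\bar v\rangle\,dp\le4T\int\langle Gv,v\rangle\,dp+4\int|v-\bar v|^2dp.$$

By the Poincaré inequality it follows that

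$$\int|v|^2dp\le10T\int\big(|\nabla v|^2+\langle Gv,v\rangle\big)\,dp. \tag{11}$$

The form on the right is that of Helffer and Sjöstrand [HS 94].

Let $U_t^u$ solve $dU=-\nabla V(U)dt+\sqrt2\,dB$ with $U_0=u$, and let $\mathcal T_t$ be its semigroup. The derivative $J_t=\partial U_t^u/\partial u$ solves $\dot J=-G(U)J$. The matrix function $F_t(u)=\mathbb E[J_t^TJ_t]$ is smooth, with bounded spatial derivatives on bounded time intervals, and satisfies

$$\partial_tF=\textstyle\sum_i\partial_i^2F-\nabla V\cdot\nabla F-GF-FG,\qquad F_0=I.$$

Integrate by parts and apply (11) to the columns of $F$. In the Hilbert–Schmidt norm this gives

$$\frac12\frac d{dt}\int\|F_t\|^2dp\le-\frac1{10T}\int\|F_t\|^2dp.$$

So $\int\mathrm{Tr}F_t\,dp\le de^{-t/10T}$. Choose $t=10T\log(2d)$. The Poincaré inequality, applied to the random map $u\mapsto U_t^u$, yields

$$\int W_2^2(\delta_u\mathcal T_t,p)\,dp(u)\le\iint\mathbb E|U_t^u-U_t^{u'}|^2\,dp(u)dp(u')\le4Tde^{-t/10T}=2T. \tag{12}$$

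Now let $\nu$ have entropy $h=H(\nu|\mu)$, and put $\tilde\nu=\nu*\gamma_T$. Let $\mu^u$ be the posterior law under the prior $\mu$, given that the point plus the Gaussian noise equals $u$. Define $\nu^u$ in the same way. A rescaled form of (F1), together with the chain rule, gives

$$W_2(\mu^u,\mu^{u'})\le|u-u'|,\qquad \int W_2^2(\nu^u,\mu^u)\,d\tilde\nu(u)\le2Th.$$

Therefore $W_2(\nu,\mu)\le\sqrt{2Th}+W_2(\tilde\nu,p)$.

Along $\tilde\nu\mathcal T_s$ the squared $W_2$-speed is bounded by the rate of entropy decrease [OV 00]. Hence $W_2^2(\tilde\nu,\tilde\nu\mathcal T_t)\le tH(\tilde\nu|p)\le th$. Altogether,

$$W_2^2(\nu,\mu)\le3\big(2Th+th+W_2^2(\tilde\nu\mathcal T_t,p)\big).$$

Take $\nu=\nu_Z$ and average. Since $\mathbb E\tilde\nu_Z=p$, convexity of $W_2^2$ and (12) bound the mean of the last term by $2T$. The claim follows because $6\le10\log2$. □

**Proof of Theorem 1.2 (i):** Put $T=1/\lambda_1\ge1$. By Lemma 4.1, $T$ bounds the Poincaré constants of both marginals.

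Start at $Z_0\sim\pi_0$, make two ordinary steps, and continue with a sequence of rounds. Given the lengths of the rounds, all edges have law $\mathbf P$. Let $\mathcal I_j$ be the mutual information between $Z_0$ and the last vertex of round $j$. By (10), before the first round we have $\mathcal I_0\le dT$.

We apply (4) conditionally on $Z_0$ and average. In round $j$ the vertex $y_\tau$ has law $\pi_1$, and its mutual information with $Z_0$ is at most $\mathcal I_{j-1}$. Lemma 4.2 therefore gives

$$\mathcal I_j\le\frac56\mathcal I_{j-1}+\frac{\eta_j^2}{12}\min\{2dT,\ 40T\log(2d)(\mathcal I_{j-1}+1)\}.$$

Let $\theta=10/11$ and let $m\ge0$ be the least integer with $T\theta^m\le1$. For $j\le m$ take $\eta_j^2=\theta^j/2$. By induction $\mathcal I_j\le dT\theta^j$, so $\mathcal I_m\le d$. These rounds have total expected length at most $C\sqrt T$.

For $j>m$ take $\eta_j^{-2}=4000T\log(2d)$. Then $\mathcal I_j\le\frac67\mathcal I_{j-1}+\frac1{1200}$. After $C\log(2d)$ further rounds we have $\mathcal I_j\le1/50$. The total expected length is at most $C\sqrt T\log^{3/2}(2d)$, and Pinsker's inequality gives the total variation bound. □

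**Proof of Theorem 1.2 (ii):** Let $\varrho$ be a bounded measurable pseudometric and put $R=4\,\mathbb EN\int\varrho\,dQ$. By the triangle inequality, $\mathbb E\varrho(Z_0,Z_N)\le R/4$. Markov's inequality and (i) give $(\pi_0\otimes\pi_0)\{\varrho\le R\}\ge1/2$.

Hence there is a point $o$ such that $f=(\varrho(o,\cdot)-R)_+$ vanishes on a set of $\pi$-measure at least $1/4$. We have $|f(x)-f(y)|\le\varrho(x,y)$, and therefore

$$\int f^2d\pi\le4\mathrm{Var}_\pi[f]\le\frac2{\lambda_1}\int\varrho^2dQ,$$

$$\int f\,d\pi\le\frac4{I_K}\int_0^\infty Q(\{f>t\}\times\{f\le t\})\,dt\le\frac2{I_K}\int\varrho\,dQ.$$

Since $\varrho(x,y)\le2R+f(x)+f(y)$, we conclude that

$$\sqrt{\Pi_2}\le8\,\mathbb EN+3/\sqrt{\lambda_1},\qquad \Pi_1\le8\,\mathbb EN+4/I_K.$$

Now use the bound on $\mathbb EN$ and, for $\Pi_1$, Cheeger's inequality. □

## 5 The Path Reconstruction Property

We now show that requiring one reconstructible path for each pair of points costs only a constant factor. The first step is the finite-state duality of [LR 99] and [Ka 97]. The second stores the identity of a path in the binary digits of each of its edges.

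**Proposition 5.1** *Let $S$ be a compact metric space and $\pi$ atomless. Assume that $dQ/d(\pi\otimes\pi)$ is continuous and positive. Then there are admissible path sets $\Gamma,\Gamma'$ with the p.r.p. and weights $\omega$ such that $\kappa^{\Gamma,\omega}\le256\,\Pi_2$ and $B^{\Gamma'}\le256\,\Pi_1$.*

**Proof:** Up to a null set, partition $S$ into finitely many cells $A_i$ with $0<\pi_i:=\pi(A_i)\le1/4$. Choose them so small that the density of $Q$ varies by at most a factor $2$ on each $A_i\times A_j$. For $e=\{i,j\}$ with $i\ne j$ put $Q_e=2Q(A_i\times A_j)$. Fix $p\in\{1,2\}$.

*Step 1: paths of cells.* A *flow* is a probability measure $\mathcal F$ on paths $g$ of cells whose endpoints have law $(\pi_i\pi_j)$. For edge lengths $\ell\ge0$, apply the definition of $\Pi_p$ to the shortest-path pseudometric of $\ell$. This shows that some flow on simple paths satisfies

$$\sum_g\mathcal F(g)\ell(g)^p\le\Pi_p\sum_eQ_e\ell_e^p. \tag{13}$$

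The left side is linear in $\mathcal F$ and concave in the vector $(\ell_e^p)$. By the minimax theorem, one flow satisfies (13) for all $\ell$.

We modify this flow twice.

- Route each pair $(i,j)$ through a cell $k\notin\{i,j\}$, chosen with probability proportional to $\pi_k$, and use $\mathcal F$ for both halves. This probability is at most $2\pi_k$, so the constant in (13) grows by a factor of at most $8$. Every path now has at least two edges.
- For each pair of endpoints, round the conditional probabilities of the routes up to powers of $1/2$. Keep the largest ones until they sum to exactly $1$. This costs a factor $2$, and each probability is at most $1/2$.

Let $n_e(g)$ be the number of passages of $g$ through $e$. We claim that there are weights $\omega_e>0$ and costs $c(g)$ with

$$\omega_e\sum_g\mathcal F(g)c(g)n_e(g)\le32\,\Pi_pQ_e. \tag{14}$$

Here $\omega=c=1$ if $p=1$, and $c(g)=|g|_\omega$ if $p=2$.

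For $p=1$ this is immediate. For $p=2$, the nonnegative matrix $E_{ee'}=Q_e^{-1}\sum_g\mathcal F(g)n_e(g)n_{e'}(g)$ has spectral radius at most $16\Pi_2$. So $\ell=\sum_{k\ge0}(E/32\Pi_2)^k\mathbf 1$ is positive and satisfies $E\ell\le32\Pi_2\ell$. Take $\omega=1/\ell$.

*Step 2: a cycle which each side determines.* Let $\Omega_0=(\mathbb Z/2)^{\mathbb N}$ carry its Haar measure. Let $N\ge2$, read indices modulo $N+1$, and call $(z_{n-1},z_n)$ side $n$. Fix an index $m$ and a finite binary word $w$.

Take independent uniform $a,b\in\Omega_0$ and a uniform word $t$ of the same length as $w$. With brackets denoting concatenation, put

$$z_m=(t,a),\qquad z_{m-1}=(t+w,b),\qquad z_{m+1}=a+b.$$

Let $z_{m+1},z_{m+2},\dots,z_{m+N}=z_{m-1}$ follow a fixed walk, which never stands still, on the triangle with corners $z_{m+1}$, $z_{m-1}$ and $z_{m+1}+z_{m-1}$. Such a walk exists for every $N\ge2$. The cycle has the following properties.

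- Side $m$ is uniform on the set of pairs whose sum begins with $w$.
- Every other side is uniform on $\Omega_0^2$.
- Every side determines $(t,a,b)$, and hence the whole cycle.
- If $w$ is not empty, then almost surely $z_m$ differs from all other vertices.

For the last property note that $z_m=z_{m+1}+z_{m-1}$ would force $a+b=(w,a+b)$, which has probability zero.

*Step 3: codes.* Let $N_*$ be the greatest length of a path in the flow. Identify each cell, with its normalized measure, with $\Omega_0^{\{0,\dots,N_*\}}$ up to null sets. We call the factors *registers*.

For the routes $g$ with given end cells, choose a complete prefix code $w_0(g)$ such that $2^{-|w_0(g)|}$ is the conditional probability of $g$.

For $n\ge1$ and $i\ne j$, let $b_{nij}$ be the sum of $\mathcal F(g)c(g)$ over all routes whose $n$-th edge is $(i,j)$. By Kraft's inequality these routes have a prefix code of nonempty words $w_n(g)$ with

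$$2^{-|w_n(g)|}\ge\frac{\mathcal F(g)c(g)}{2b_{nij}}. \tag{15}$$

For a route $g$ of length $N$, construct random points $z_0,\dots,z_N$ in its successive cells, independently in each register. In register $m\le N$ use Step 2 with index $m$ and word $w_m(g)$. In the remaining registers use Step 2 with the empty word. Side $n$ is then uniform on the set of pairs whose sum in register $n$ begins with $w_n(g)$, and it determines all the points.

For $n=0$ these sets partition $S\times S$ up to a null set, and the one belonging to $g$ has measure $\mathcal F(g)$. So we may define $\gamma_{xy}$ as the unique sequence with $(z_0,z_N)=(x,y)$. It is almost surely self-avoiding, since register $m$ distinguishes $z_m$ from all other points.

An edge of index $n$ reveals its two cells and the word $w_n(g)$. It therefore reveals $g$, and then $(x,y)$. The laws of the edges are absolutely continuous by construction. This is the p.r.p.

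Finally, give the edges between two cells the weight of that pair of cells. For fixed $n$ the sets used by different routes are disjoint. By (15), the load on $A_i\times A_j$, weighted by $c$, has density at most $2\sum_nb_{nij}$ with respect to the normalized product measure. Its density with respect to $Q$ is thus at most $8\sum_nb_{nij}/Q_e$. By (14) this is at most $256\,\Pi_p/\omega_e$. □

**Proof of Theorem 1.2 (iii):** The Gaussian walk on a convex body satisfies the assumptions of Proposition 5.1. Combine the proposition with (1) and part (ii). □

## 6 Examples

### 6.1 Lattice fields with convex potentials

On the box $\{1,\dots,n\}^k$, with $n\ge2$ and zero boundary values, consider the energy

$$\sum_iU_i(\varphi_i)+\frac1{4k}\sum_{i\sim j}(\varphi_i-\varphi_j)^2.$$

The second sum counts each lattice edge once, including the edges to the boundary. The $U_i$ are arbitrary convex functions, for instance quartic potentials or hard walls.

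Let $x$ and $y$ be the fields on the even and the odd sites. This is (2) with $\epsilon=1$ and $\|M\|=\cos\frac\pi{n+1}$. The conditional laws are products, so the reflection acts on each site by $t\mapsto F^{-1}(1-F(t))$, where $F$ is the distribution function given the neighbours.

The potential of $\pi_1$ is $V_1+|y|^2/2-\Lambda$, and $\nabla^2\Lambda\le\|M\|^2I$. Hence (3) holds with $\alpha=\sin^2\frac\pi{n+1}$. By Theorem 1.3, an expected $O(n)$ sweeps reduce the relative entropy by the factor $11/12$, uniformly in $k$ and in the potentials. The ordinary Gibbs sampler has relaxation time of order $n^2$ already for $U_i=0$.

### 6.2 The exponential measure

A logarithmic loss in Theorem 1.2 (ii) is unavoidable. Take the proximal sampler with $\epsilon=1$ and $V_0(x)=\sum_{i\le d}|x_i|$. Here $C_P(\pi_0)=4$, so $\lambda_1\ge1/10$ by Lemma 4.1.

Let $\varrho(x,y)=\|x-y\|_\infty$, ignoring the sides. This pseudometric is allowed, by truncation. Then

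$$\iint\varrho^2\,d\pi\,d\pi\ge c\log^2(2d),\qquad \int\varrho^2\,dQ=\int\|z\|_\infty^2\,d\gamma(z)\le C\log(2d).$$

By (1), every choice of paths and weights has $\kappa^{\Gamma,\omega}\ge\Pi_2\ge c\log(2d)/\lambda_1$.

### 6.3 The torus

The examples of [Ki 00] include tori and theta kernels. In high dimension these can behave quite differently from convex bodies. The following argument is that of Khot and Naor [KN 06].

By the Minkowski–Hlawka theorem there is a lattice $\mathcal L\subset\mathbb R^d$ of covolume $1$ whose shortest nonzero dual vector $v$ satisfies $|v|^2\ge cd$. On $\mathbb R^d/\mathcal L$ take Gaussian steps with $\epsilon^2=1/d$. Then $\lambda_1=1-e^{-2\pi^2\epsilon^2|v|^2}\ge c$.

For the flat distance $\varrho$ we have $\int\varrho^2dQ\le1$. A Euclidean ball of radius $c\sqrt d$ has volume at most $1/2$, so $\iint\varrho^2d\pi\,d\pi\ge cd$. Thus every path set loses a factor of order at least $d$ on this torus. The convexity in Theorem 1.2 cannot be replaced by local flatness.
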